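# The BFGS method can fail in dimension $n\ge 6$ although every $n-1$ consecutive steps are those of a convex quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many modified secant equations bring function values into a quasi-Newton update through a correction that vanishes on quadratics. We show that such corrections do not make the BFGS method globally convergent. For every $n\ge6$ we construct a nonconvex $C^\infty$ function on $\mathbb R^n$ with bounded level sets, and a starting point, for which the BFGS gradients stay away from zero. Every unit step is the exact line minimizer. Along any $n-1$ consecutive steps, the function and its gradient coincide with those of one strictly convex quadratic. Hence no modification that acts only when the last $n-1$ steps show nonquadratic behavior can guarantee convergence. For exact line searches this is sharp, because a suitable test on the last $n$ steps does guarantee it. A second example, in seven variables and with strong Wolfe steps, shows that the untruncated conjugate gradient methods of Yabe and Takano and of Faramarzi and Amini can also fail.

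**Keywords:** BFGS method, Modified secant equation, Conjugate gradient methods, Global convergence, Counterexample.

**AMS Subject Classification:** 90C53, 90C30, 65K05.

## 1 Introduction

We consider the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth but need not be convex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS method is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k,\qquad B_0=I, \tag{2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{3}$$

We call the line search *exact* if $\alpha_k$ is a global minimizer, or the smallest stationary point, of $f(x_k+\alpha d_k)$ on $\alpha>0$. In practice one tries $\alpha_k=1$ first and imposes the strong Wolfe conditions

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|. \tag{4}$$

Throughout, $0<\delta\le 1/2$ and $0<\sigma<1$.

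Powell [14] proved global convergence of BFGS for convex functions. He also proved it for nonconvex functions of two variables when each search finds the first local minimizer [16]. In general the method can fail. Counterexamples were given by Powell [15], by Dai [2] for Wolfe steps, and by Mascarenhas [10] for exact line searches. Dai [3] later found a polynomial example with unit steps and convex line functions. Mascarenhas [11] obtained unit steps, convex line functions and bounded level sets together.

The update (3) ignores the values $f_k$. Zhang, Deng and Chen [20] and Zhang and Xu [21] used these values to improve the curvature estimate along $s_k$. With the parameter $\psi_k$ of Yabe and Takano [18], their equation is $B_{k+1}s_k=z_k$, where

$$z_k=y_k+\psi_k\frac{\theta_k}{s_k^Tv_k}v_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k, \tag{5}$$

and $s_k^Tv_k\neq0$. The corrections of Yuan [19] and of Wei, Li and Qi [17] correspond to $\psi_k=1/3$. Often $\theta_k$ is replaced by $\max\{\theta_k,0\}$, as in [5, 9].

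The same vector is used in conjugate gradient (CG) methods, where $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. Yabe and Takano [18] and Faramarzi and Amini [5] proposed, respectively,

$$\beta_{k+1}^{YT}=\frac{g_{k+1}^T(z_k-ts_k)}{d_k^Tz_k},\qquad \beta_{k+1}^{MDK}=\frac{g_{k+1}^Ty_k}{d_k^Tz_k}-\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Tz_k)^2}, \tag{6}$$

where $t\ge0$ is a parameter.

One motivation for modified secant equations, stated in [5], is to improve convergence properties. Yet the theorems for general functions in [5, 18] concern truncated versions of (6). The convergent BFGS variant of Li and Fukushima [8] uses a different correction, which changes the update even on convex quadratics. It is therefore natural to ask whether a correction that responds only to nonquadratic behavior can secure convergence. A counterexample for (3) does not settle this, since a nonzero $\theta_k$ changes the update.

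In this study we answer the question for all such corrections of BFGS at once, including those that examine many past steps. For $n\ge6$, we construct a failing run in which every $n-1$ consecutive steps have exactly the values and gradients of a strictly convex quadratic. It follows that, with exact line searches and $n\ge 6$, convergence can be secured by reacting to the last $m$ steps if and only if $m\ge n$. We also show that the truncation of (6) cannot be dropped under the conditions (4).

Our orbits satisfy the orthogonality relations (9) below, which Mascarenhas [11] used in dimension nine. The idea of letting iterates collapse toward a cycle goes back to Powell [15]. We add two ingredients. First, we regard these orbits as a control system on a Lie group, in the spirit of [7], and prove that it is controllable. Second, we add a slow drift which separates successive turns of the orbit polynomially, while the function values decay exponentially. This leaves room to prescribe $f$ and $\nabla f$ along all the steps.

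Section 2 constructs the orbits. Section 3 builds the objective function and derives the convergence results. Section 4 treats CG methods, and Section 5 concludes.

## 2 New construction

Let $n\ge6$, and let $e_0,\dots,e_{n-1}$ be the standard basis, with subscripts read modulo $n$. Take $x_0\in\mathbb R^n$, $\gamma_0\ne0$, $V_0\in SL_n(\mathbb R)$ and nonzero numbers $c_0,c_1,\dots$. Define

$$x_{k+1}=x_k-\gamma_kV_ke_k,\qquad \gamma_{k+1}=c_k\gamma_k,\qquad V_{k+1}=V_k(I+c_ke_ke_{k+1}^T), \tag{7}$$

and, with $f_0$ arbitrary,

$$g_k=\gamma_kV_k^{-T}e_k,\qquad B_k=V_k^{-T}V_k^{-1},\qquad f_{k+1}=f_k-\tfrac12\gamma_k^2. \tag{8}$$

For now these are only data. A function that produces them is built in Section 3.

**Lemma 1.** *The data (7)–(8) satisfy $B_ks_k=-g_k$, $s_k^Ty_k=s_k^TB_ks_k=\gamma_k^2$, the update (3), and*

$$s_i^Tg_j=0\quad(i<j<i+n),\qquad g_{i+n}\in\operatorname{span}\{y_i\}. \tag{9}$$

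*For every $k$ there is a strictly convex quadratic $q_k$ such that, for $k\le j\le k+n-2$ and $\alpha\in\mathbb R$,*

$$q_k(x_j+\alpha s_j)=f_j-\gamma_j^2\left(\alpha-\tfrac12\alpha^2\right),\qquad \nabla q_k(x_j+\alpha s_j)=g_j+\alpha y_j. \tag{10}$$

*Proof.* The matrix $V_{k+1}^{-T}=V_k^{-T}(I-c_ke_{k+1}e_k^T)$ differs from $V_k^{-T}$ only in column $k$ modulo $n$. Hence $g_j=\gamma_jV_i^{-T}e_j$ for $i\le j<i+n$, and

$$y_i=\gamma_iV_i^{-T}(c_ie_{i+1}-e_i)=-\gamma_iV_j^{-T}e_i\qquad(i<j\le i+n).$$

Since $s_k=-\gamma_kV_ke_k$, we obtain (9), the identities for $B_ks_k$ and $s_k^Ty_k$, and $s_j^Ty_i=0$ for $i<j<i+n$. Multiplying (3) by $V_k^T$ on the left and $V_k$ on the right turns it into the identity

$$(I-c_ke_{k+1}e_k^T)(I-c_ke_ke_{k+1}^T)=I-e_ke_k^T+(e_k-c_ke_{k+1})(e_k-c_ke_{k+1})^T.$$

Let $S=[s_k,\dots,s_{k+n-2}]$ and $Y=[y_k,\dots,y_{k+n-2}]$. The relations above show that $S^TY$ is diagonal with positive diagonal entries. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(S)^\perp$, and put

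$$Q=Y(S^TY)^{-1}Y^T+\Pi.$$

Then $Q$ is symmetric positive semidefinite and $QS=Y$. If $\xi^TQ\xi=0$, then $\xi=S\xi'$ with $Y^TS\xi'=0$, so $\xi=0$. Thus $Q$ is positive definite, and

$$q_k(x)=f_k+g_k^T(x-x_k)+\tfrac12(x-x_k)^TQ(x-x_k)$$

satisfies (10). □

The states $X=(x,\gamma,V)$ form a Lie group $G$ under

$$(x,\gamma,V)(x',\gamma',V')=(x+\gamma Vx',\ \gamma\gamma',\ VV').$$

We write $\mathbf 1$ for its identity and call $(\gamma,V)$ the *linear part* of $X$. The recursion (7) reads

$$X_{k+1}=X_kT_k(c_k),\qquad T_k(c)=(-e_k,\ c,\ I+ce_ke_{k+1}^T).$$

In particular, a left translate of an orbit is an orbit.

A *word* is a vector $c=(c_0,\dots,c_{N-1})$ with nonzero entries, where $N$ is a positive multiple of $n$. Put

$$\Phi(c)=T_0(c_0)\cdots T_{N-1}(c_{N-1}).$$

Concatenation of words corresponds to multiplication in $G$. A word is *regular* if the derivative of $\Phi$ at it is onto. Concatenating a regular word with any word gives a regular word.

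**Lemma 2.** *Every element of $G$ equals $\Phi(c)$ for some regular word $c$.*

*Proof.* Let $\mathcal S$ be the semigroup of all values of $\Phi$.

*Step 1: every $V$ occurs, with either sign of $\gamma$.* Allow zero entries for a moment. The shears $I+ce_ie_{i+1}^T$ are closed under inversion, and their iterated commutators give all elementary shears. So every matrix in $SL_n(\mathbb R)$ is the $V$-component of some $\Phi(c)$.

By Sard's theorem, for some length the $V$-component is a submersion at some point. It is polynomial, so it is a submersion on a dense open set, for this length and all larger ones.

Let $\mathcal V_\pm$ be the set of $V$-components of words without zeros at which this submersion property holds and $\pm\gamma>0$. These two sets are open. They are also dense: represent a given matrix using at least one zero entry, and then perturb the entries. Hence $V\mathcal V_+^{-1}$ meets $\mathcal V_\pm$ for every $V$. By concatenation, $\mathcal V_\pm=SL_n(\mathbb R)$.

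The implicit function theorem and compactness now give a constant $C$ such that every rotation is the $V$-component of a word of bounded length with $C^{-1}\le\gamma\le C$.

*Step 2: every linear part occurs.* Let $\Lambda$ be the semigroup of positive numbers $\lambda$ for which $(\lambda,I)$ occurs as a linear part. Given $\gamma>0$, take a word of length $n$ with linear part $(\gamma,V)$ for some $V$. Let $\Sigma$ be the diagonal matrix of singular values of $V$.

Each cyclic rearrangement of $\Sigma$ has the form $QVQ'$ with rotations $Q,Q'$. The product of the $n$ rearrangements is $I$. So $\Lambda$ contains a number in $[C^{-2n}\gamma^n,\,C^{2n}\gamma^n]$, attained by a word whose length is bounded independently of $\gamma$.

The elements of $\Lambda$ attained within this length bound form a semialgebraic set, by the Tarski–Seidenberg theorem. This set is infinite, so it contains an interval. Thus the additive semigroup $\log\Lambda$ contains arbitrarily long intervals and numbers of both signs. It therefore equals $\mathbb R$. Together with Step 1, this proves the claim.

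*Step 3: $\mathcal S=G$.* Given $X\in\mathcal S$, choose $X'\in\mathcal S$ such that $XX'$ has linear part $(-1,I)$. Then $(XX')^2=\mathbf 1$, so $\mathcal S$ is a group. The set $\{x:(x,1,I)\in\mathcal S\}$ is invariant under all matrices $\gamma V$, by conjugation. Hence it is $\{0\}$ or $\mathbb R^n$.

Suppose it is $\{0\}$. Then the element of $\mathcal S$ with linear part $(-1,I)$ is central in $\mathcal S$. Under the action $p\mapsto x+\gamma Vp$ it has a unique fixed point $p$, which must be fixed by all of $\mathcal S$.

Consider words of length $n$ with all entries but one equal to $1$. Letting $c_0\to0$ gives $p=-e_0$. Letting $c_1\to0$ gives $p=-2e_0-e_1$. This contradiction proves $\mathcal S=G$.

By Sard's theorem a regular word exists. Appending a suitable word to it reaches any prescribed element. □

A word with $\Phi(c)=\mathbf 1$, repeated periodically, generates a closed polygon. We need one in general position.

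**Lemma 3.** *There is a regular word $c^*$, of some length $N$, with $\Phi(c^*)=\mathbf 1$ and the following property. On its periodic orbit, $s_i$, $s_j$ and $x_j-x_i$ are linearly independent whenever $j-i\not\equiv0,\pm1\pmod N$.*

*Proof.* Concatenate four copies of a regular word with value $\mathbf 1$. Let $\mathcal M$ be a neighborhood of the resulting word in $\Phi^{-1}(\mathbf 1)$, so small that the four blocks remain regular.

By symmetry and periodicity, it suffices to treat the finitely many pairs with $0\le i<N$ and $2\le j-i\le N/2$. Translating on the left, we may take $X_i=\mathbf 1$. The required independence is then that of

$$e_i,\qquad \sum_{l=i+1}^{j-1}c_{i+1}\cdots c_{l-1}V_le_l,\qquad V_je_j.$$

These vectors are polynomials in $c_i,\dots,c_{j-1}$, so we may test them at zero entries.

If $j-i\le3$, set all entries to zero. The vectors become $e_i,e_{i+1},e_j$. If $j-i\ge4$, set $c_{j-2}=c_{j-1}=1$ and the others to zero. The vectors become $e_i$, $e_{i+1}$ and $e_j+e_{j-1}+e_{j-2}$. Both triples are independent. So independence holds for a dense open set of $(c_i,\dots,c_{j-1})$.

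These entries miss at least one of the four blocks. That block is regular, so it can compensate any small change in them and keep $\Phi=\mathbf 1$. Independence therefore holds on a dense open subset of $\mathcal M$. Take $c^*$ in the intersection of these finitely many subsets. □

## 3 Global convergence properties

We use the following standard hypothesis.

**Assumption 1.** The function $f$ is continuously differentiable, its level sets are bounded, and its gradient is Lipschitz continuous on $\mathbb R^n$.

**Definition 1.** Consecutive steps $s_k,\dots,s_l$ are *quadratic* if there is one strictly convex quadratic $q$ such that $f=q$ and $\nabla f=\nabla q$ at all points $x_j+\alpha s_j$ with $k\le j\le l$ and $0\le\alpha\le1$.

**Theorem 1.** *Let $n\ge6$. There are a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumption 1 and a point $x_0$ such that the method (2)–(3) with $\alpha_k=1$ has the following properties.*

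1. *Each function $\alpha\mapsto f(x_k+\alpha d_k)$ is strictly convex on $\mathbb R$ and is minimized at $\alpha=1$.*
2. *Every $n-1$ consecutive steps are quadratic.*
3. *$\inf_k\|g_k\|>0$.*

*Proof.* We use the following gluing rule twice. Let $K_k$ be compact sets, indexed by consecutive integers or cyclically modulo $N$. Let $\eta_k$ be a smooth function equal to $1$ near $K_k$ and to $0$ near each $K_l$ with $l\notin\{k-1,k,k+1\}$. Put

$$\chi_k=\eta_k(1-\eta_{k-1}),$$

where $\eta$ is zero before a first index. Then $\chi_{k-1}+\chi_k=1$ near $K_k$, and each other $\chi_l$ vanishes near $K_k$.

*Step 1: a slowly drifting orbit.* Write $x=(u,w,w')\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{n-6}$. Let $b$ denote the $w$-block of a gradient.

Start the periodic orbit of $c^*$ at $(0,1,V_0)$. Consecutive steps are independent because $S^TY$ in Lemma 1 is nonsingular. By Lemma 3, a generic $V_0$ gives:

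**(P)** Among the $N$ lines in $\mathbb R^3$ through $u_i$ and $u_{i+1}$, cyclically adjacent lines are not parallel and all other pairs are skew. Moreover, every $b_i$ is nonzero.

Indeed, each of these finitely many conditions fails only on the zero set of a nontrivial analytic function on the connected group $SL_n(\mathbb R)$.

Take $0<\mu<1$ and $h\in\mathbb R^3$, and identify $h$ with $(h,0,0)$. Put

$$D=\bigl(0,\ \mu,\ \operatorname{diag}(\mu^{-1}I_3,\mu I_3,I_{n-6})\bigr),\qquad X_0(\tau)=(\tau h,1,V_0),\qquad \tau^+=\frac{\tau}{1+\tau}.$$

Left multiplication by $D$ scales the three blocks of $x$ by $1,\mu^2,\mu$. It scales the three blocks of $g$ by $\mu^2,1,\mu$.

Since $c^*$ is regular, $\Phi$ has a smooth right inverse near $\mathbf 1$ that sends $\mathbf 1$ to $c^*$. For $\mu$ near $1$ and small $|\tau|$, it gives words $c(\tau)$ with

$$X_0(\tau)\,\Phi(c(\tau))=D\,X_0(\tau^+). \tag{11}$$

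The element $D$ commutes with translations along $h$. So $c(\tau)$ depends on $\tau$ only through $\tau^+-\tau=O(\tau^2)$, and $c'(0)=0$.

Let $X_i(\tau)$, $0\le i\le N$, be the states generated by $c(\tau)$ from $X_0(\tau)$. Extend them by $X_{i+N}(\tau)=DX_i(\tau^+)$. Their blocks satisfy

$$u_{i+N}(\tau)=u_i(\tau^+),\qquad b_{i+N}(\tau)=b_i(\tau^+),\qquad u_i'(0)=h. \tag{12}$$

At $\tau=0$ these states do not depend on $h$, and the polygon with vertices $u_i(0)$ is closed. Fix $\mu$ so close to $1$ that (P) holds for $u_i(0)$ and $b_i(0)$. Put $a_i(\tau)=u_{i+1}(\tau)-u_i(\tau)$, and fix $h$ outside the $N$ planes $\operatorname{span}\{a_i(0),a_{i+1}(0)\}$.

Because $(1/j)^+=1/(j+1)$, the formula

$$X_{jN+i}=D^jX_i(1/j),\qquad j\ge j_0,$$

defines one orbit of (7), starting at $k_0=j_0N$. Here $j_0$ is large, and we increase it finitely many times below. Set $f_k=\frac12\sum_{l\ge k}\gamma_l^2$ and $\nu=\mu^{1/N}<1$. Then

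$$\gamma_k,\ \ f_k,\ \ \text{the }w,w'\text{ blocks of }x_k,\ \ \text{and the }u,w'\text{ blocks of }g_k\ \text{ are all }O(\nu^k). \tag{13}$$

For $k=jN+i$, the remaining blocks are $u_k=u_i(1/j)$ and $b_k=b_i(1/j)$. Hence the iterates are bounded, $\|g_k\|$ is bounded away from zero, and so is the smallest singular value of $[s_k,s_{k+1}]$.

Fix $R>\sup_k\|x_k\|$. Fix $A\ge1$ such that $\|x_k+\alpha s_k\|>R+1$ for all $k$ and all $|\alpha|>A$. Let

$$K_k=\{x_k+\alpha s_k:\ |\alpha|\le A\}.$$

*Step 2: the part of the gradient that does not decay.* For $0\le i<N$, define

$$\Theta_i(\alpha,\alpha',\tau)=u_i(\tau)+\alpha a_i(\tau)+\alpha'a_{i+1}(\tau)$$

on the box $|\alpha|,|\alpha'|\le A+2$, $|\tau|\le\tau_0$. By (12), its Jacobian at $\tau=0$ is the constant invertible matrix $[a_i(0),a_{i+1}(0),h]$. So, for small $\tau_0$, it is a bi-Lipschitz diffeomorphism onto its image.

The $u$-projections of search lines $jN+i$ and $jN+i+1$ lie in the slice $\tau=1/j$. They are given by $\alpha'=0$ and by $\alpha=1$, respectively. On the image of $\Theta_i$ define $\varphi_i$ by

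$$\varphi_i\circ\Theta_i=b_i(\tau)+\alpha\bigl(b_{i+1}(\tau)-b_i(\tau)\bigr)+\alpha'\bigl(b_{i+2}(\tau)-b_{i+1}(\tau)\bigr).$$

Apply the cyclic gluing rule to the limit segments $\{u_i(0)+\alpha a_i(0):|\alpha|\le A+1\}$, with $\eta_i$ supported inside the image of $\Theta_i$. This is possible by (P). We obtain a smooth, compactly supported map $\varphi=\sum_i\chi_i\varphi_i$ from $\mathbb R^3$ to $\mathbb R^3$. For large $j_0$,

$$\varphi\bigl(u_k+\alpha(u_{k+1}-u_k)\bigr)=b_k+\alpha(b_{k+1}-b_k)\qquad(k\ge k_0,\ |\alpha|\le A+1). \tag{14}$$

The same charts give a constant $\rho>0$ such that

$$\operatorname{dist}(K_k,K_l)\ge\rho k^{-2}\qquad(|k-l|\ge2). \tag{15}$$

If $l-k\not\equiv0,\pm1\pmod N$, this follows from (P). Otherwise the two projections lie in different slices $\tau=1/j$ and $\tau=1/j'$ of one chart, where $j\le k/N$. The bound then follows from $|1/j-1/j'|\ge1/(j(j+1))$.

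*Step 3: the remaining data.* Put $F_0(x)=\varphi(u)^Tw$ and $E=q_k-F_0$, with $q_k$ from Lemma 1. We have $\nabla F_0=(\varphi'(u)^Tw,\ \varphi(u),\ 0)$.

Restrict $E$ and $\nabla E$ to lines $k$ and $k+1$, with $|\alpha|\le A+1$. By (10), (13) and (14), these restrictions are $O(\nu^k)$, and so is each of their derivatives in $\alpha$. Away from the lines $E$ may be large, so we replace it by a small function with the same restrictions.

Use the coordinates

$$x=x_{k+1}+\xi s_k+\xi's_{k+1}+\zeta,\qquad \zeta\perp s_k,\ s_{k+1}.$$

These changes of coordinates and their inverses have uniformly bounded derivatives. Define

$$J_1E=E(\xi,0,0)+\xi'\,\partial_{\xi'}E(\xi,0,0)+\zeta^T\nabla_\zeta E(\xi,0,0),$$

and define $J_2$ by exchanging the roles of $\xi$ and $\xi'$. The operators $J_1,J_2$ are commuting projections. Indeed, both $J_1J_2E$ and $J_2J_1E$ equal the affine Taylor polynomial of $E$ at the origin plus $\xi\xi'\,\partial_\xi\partial_{\xi'}E(0)$.

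As in Gordon's blending interpolation [6], set

$$r_k=J_1E+J_2E-J_1J_2E.$$

Then $J_1r_k=J_1E$ and $J_2r_k=J_2E$. So $r_k$ has the values and gradients of $E$ on both lines. It is built from the restrictions above alone. Hence each derivative of $r_k$ is $O(\nu^k)$ within distance $\rho k^{-2}$ of $K_k$.

By (15), we can apply the gluing rule to the sets $K_k$ with $\eta_k$ supported within that distance and with derivatives of order $p$ of size $O(k^{2p})$. Since $\sum_kk^{2p}\nu^k<\infty$ for every $p$, the function

$$F=F_0+\sum_{k\ge k_0}\chi_kr_k$$

is $C^\infty$ and may be differentiated termwise. By (10), $r_{k-1}$ and $r_k$ have the same values and gradients on $K_k$. Therefore $F$ and $\nabla F$ are given on every $K_k$ by the right sides of (10).

*Step 4: bounded level sets.* Let $\chi$ be smooth, compactly supported and equal to $1$ near the ball $\|x\|\le R+1$. Let $\Omega$ be a smooth convex radial function that vanishes for $\|x\|\le R$, has bounded Hessian, and satisfies $\nabla^2\Omega\succeq I$ for $\|x\|\ge R+1$. Put

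$$f=\chi F+C\,\Omega,\qquad C>\sup_x\|\nabla^2(\chi F)(x)\|.$$

This function satisfies Assumption 1. Along search line $k$, its second derivative is at least $\gamma_k^2$ where $\|x\|\le R+1$, and it is positive elsewhere by the choice of $C$. Also $f=F$ on the open ball of radius $R$, which contains all the steps.

By Lemma 1, the orbit is a BFGS run for $f$, started with the matrix $B_{k_0}$, and it has the three stated properties. Finally, the substitution $x=V_{k_0}\tilde x$ makes the initial matrix $I$ and preserves these properties. Renumber the iterates from zero. □

We now describe the modifications to which Theorem 1 applies.

**Definition 2.** A *modified BFGS method with window $m$* uses (2) and any rule for choosing $B_{k+1}$, subject to one restriction: it uses (3) whenever the last $\min\{m,k+1\}$ steps are quadratic.

In all other situations the rule may do anything, using any information about $f$. A quadratic step has $\theta_k=0$. So replacing $y_k$ in (3) by the vector (5), or by its variant with $\max\{\theta_k,0\}$, gives a method with window $1$ for all $\psi_k$ and $v_k$.

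**Theorem 2.** *Let $n\ge6$.*

*(a) If $1\le m\le n-1$, every modified BFGS method with window $m$ has $\inf_k\|g_k\|>0$ on the problem of Theorem 1. This holds for exact line searches and for every line search that takes $\alpha_k=1$ whenever this step satisfies (4).*

*(b) If $m\ge n$, there is a modified BFGS method with window $m$ which, with exact line searches and under Assumption 1, either reaches a stationary point or has $\liminf_k\|g_k\|=0$.*

*Proof.* (a) Suppose that the method has reproduced the run of Theorem 1 up to $x_k$ and $B_k$. The unit step is the only stationary point on the line. It gives $g_{k+1}^Ts_k=0$ and $f_{k+1}=f_k+\frac12g_k^Ts_k$, so it satisfies (4). Either type of line search therefore takes it. The last $\min\{m,k+1\}$ steps are quadratic, so the method uses (3). The claim follows by induction.

(b) Use (3) when Definition 2 requires it, and otherwise set $B_{k+1}=I$. Let $L$ be a Lipschitz constant of the gradient. An exact step with $B_k=I$ decreases $f$ by at least $\|g_k\|^2/(2L)$. So infinitely many resets imply $\liminf_k\|g_k\|=0$.

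If an infinite run has only finitely many resets, it contains $n$ consecutive quadratic steps that use (3). These are steps of BFGS with exact line searches on a strictly convex quadratic. That method reaches the minimizer within $n$ steps from any positive definite matrix [12]. Hence some $g_k$ vanishes. □

The same problem defeats several other variants.

**Corollary 1.** *On the problem of Theorem 1, the following methods generate the same nonconvergent iterates, whether they use $y_k$ or the vector (5).*

*(a) BFGS with the Oren–Luenberger scaling $B_k\leftarrow(s_k^Ty_k/s_k^TB_ks_k)B_k$ [13], or with Powell's damping [12], under the line searches of Theorem 2(a).*

*(b) Every member of the restricted Broyden class, including DFP, with $B_0=I$ and exact line searches.*

*(c) Limited-memory BFGS with memory at least $n$, exact line searches, and initial matrices that are positive multiples of $I$.*

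*Proof.* Along the run, $z_k=y_k$. Since $s_k^Ty_k=s_k^TB_ks_k$, the scaling factor is $1$ and damping is never activated. This proves (a).

Dixon's theorem [4] states that the methods in (b) generate identical points when the line minimizers are unambiguous. They are unique here, which proves (b).

For (c), write the inverse update as

$$H\mapsto W_j^THW_j+\frac{s_js_j^T}{s_j^Ty_j},\qquad W_j=I-\frac{y_js_j^T}{s_j^Ty_j}.$$

By (9), $W_jg_k=g_k$ for $k-n<j<k$, and $W_{k-n}g_k=0$. For $k\ge n$, the direction therefore does not depend on the matrix to which the stored updates are applied, so it is the BFGS direction. For $k<n$, all $s_j^Tg_k$ with $j<k$ vanish, so scaling the initial matrix only scales the direction. □

## 4 Conjugate gradient methods

The next result shows that the convergence theorems for general functions in [5, 18] fail without truncation. It is weaker than Theorem 1 in three respects. The function is less smooth, only the data at the iterates are prescribed, and the steps need not be the first minimizers on their lines.

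**Theorem 3.** *There is a function $f\in C^2(\mathbb R^7)$, with Lipschitz Hessian and satisfying Assumption 1, on which both CG methods (6) admit a run with the following properties. Every step satisfies (4) and ends at a strict local minimizer on its line, $\theta_k=0$ for all $k$, and $\inf_k\|g_k\|>0$. The run is the same for all $t$, $\psi_k$ and $v_k$.*

*Proof.* When $\theta_k=0$ and $g_{k+1}^Ts_k=0$, both parameters (6) equal the Hestenes–Stiefel (HS) parameter $g_{k+1}^Ty_k/d_k^Ty_k$. So it suffices to construct an HS run with the stated properties.

*Step 1: the iterates.* Let

$$(u_0,u_1,u_2)=(-3,-2,-1),\quad(\lambda_0,\lambda_1,\lambda_2)=(1,1,\tfrac14),\quad u_{k+3}=-u_k,\quad\lambda_{k+3}=-\tfrac12\lambda_k.$$

Then $t_k:=\lambda_k(u_{k+1}-u_k)=2^{-\lfloor k/3\rfloor}$.

Define a symmetric $6\times6$ matrix $\Gamma$, with indices modulo $6$ and $\Gamma_{i+3,j+3}=\Gamma_{ij}$, by

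$$\Gamma_{00}=1,\quad\Gamma_{11}=\kappa^2,\quad\Gamma_{22}=\kappa,\quad\Gamma_{12}=-3\kappa,\quad\Gamma_{23}=\tfrac32,\quad\Gamma_{13}=\tfrac9{20},$$

$$\Gamma_{02}=-3+\frac3{2\kappa},\qquad\Gamma_{03}=\frac34-\frac3{4\kappa}-\frac1{8\kappa^2}.$$

Entries not determined by these rules are zero. Scale $\Gamma$ to have unit diagonal and let $\kappa\to\infty$. The entries in positions $(0,3)$ and $(3,0)$ tend to $3/4$, and all other off-diagonal entries tend to zero. So we can fix $\kappa$ for which $\Gamma$ is positive definite.

Let $b_k\in\mathbb R^6$ be a sequence of period $6$ with Gram matrix $\Gamma$, and put

$$p_k=\frac{\lambda_kb_k}{\|b_k\|^2},\qquad \pi_k=\sum_{j>k}p_j,\qquad w_k=\sum_{j>k}(u_k-u_j)p_j.$$

These satisfy

$$b_k^Tp_k=b_{k-1}^T(p_{k-1}+p_k)=\lambda_k,\qquad b_k^Tw_k=\tfrac12\sum_{j\ge k}t_j. \tag{16}$$

By the symmetry, it suffices to check three consecutive values of $k$. The first relations follow from the values of $\Gamma_{01},\Gamma_{12},\Gamma_{23}$. After summing geometric series, the last relation for $k=0,1,2$ reads

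$$-\frac{2\Gamma_{02}}{3\kappa}+4\Gamma_{03}+\frac{10\Gamma_{13}}{3\kappa^2}+\frac1\kappa=3,\qquad 1+\frac{10}3\Gamma_{13}=\frac52,\qquad 4+\frac23\Gamma_{02}-\frac1\kappa=2,$$

and all three hold.

Set $x_k=(u_k,w_k)$ and $a_k=(1,\pi_k)$. Then $s_k=(u_{k+1}-u_k)a_k$ and $w_{k+6}=w_k/4$. Also $w_k\ne0$ by (16).

*Step 2: the gradients and values.* Let $\varepsilon_k=2^{-k/3}$, and let $\hat g_k$ be the orthogonal projection of $(0,b_k)$ onto $a_{k-1}^\perp$. Then

$$\hat g_k=(-b_k^T\pi_{k-1},\ b_k)+O(\varepsilon_k^2).$$

We have $a_k=a_{k-1}-(0,p_k)=a_{k-2}-(0,p_{k-1}+p_k)$. So (16) shows that both $a_k^T\hat g_k$ and $a_k^T\hat g_{k-1}$ have the form $-\lambda_k(1+O(\varepsilon_k^2))$. For large $k$, define

$$g_k=\hat g_k\prod_{j>k}\frac{a_j^T\hat g_j}{a_j^T\hat g_{j-1}},\qquad f_k=-\tfrac12\sum_{j\ge k}g_j^Ts_j.$$

The product is $1+O(\varepsilon_k^2)$. It follows that

$$g_k^Ts_{k-1}=0,\qquad s_k^Ty_{k-1}=0,\qquad -g_k^Ts_k=t_k\bigl(1+O(\varepsilon_k^2)\bigr)>0,$$

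and

$$f_k=b_k^Tw_k+O(\varepsilon_k^3),\qquad g_k=(-b_k^T\pi_{k-1},\ b_k)+O(\varepsilon_k^2). \tag{17}$$

Thus $s_k$ is a descent direction in $\operatorname{span}\{g_k,s_{k-1}\}$ that is orthogonal to $y_{k-1}$. Since $s_{k-1}^Ty_{k-1}>0$, it is a positive multiple of the HS direction. Also $f_{k+1}=f_k+\frac12g_k^Ts_k$, so $\theta_k=0$ and (4) holds. By (17), the gradients stay away from zero.

To begin with a steepest descent step, take a large $k_0\equiv1\pmod6$. Start at $x'=x_{k_0}-\frac12a_{k_0-1}$, with gradient and value

$$g'=\frac{a_{k_0}^Tg_{k_0}}{a_{k_0}^Ta_{k_0-1}}\,a_{k_0-1},\qquad f'=f_{k_0}-\tfrac12g'^T(x_{k_0}-x').$$

The coefficient in $g'$ is negative, so the step from $x'$ to $x_{k_0}$ is along $-g'$. Moreover $a_{k_0}^T(g_{k_0}-g')=0$, so the run continues as above.

*Step 3: the function.* For $1\le i\le6$, put

$$P_i(u,w)=b_i^Tw+\bigl[-(b_i^T\pi_{i-1})(u-u_i)+C(u-u_i)^2\bigr]\frac{w_i^Tw}{\|w_i\|^2}.$$

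Let $k=i+6l$. By (17), the value and gradient of $P_i$ at $x_k$ differ from $f_k$ and $g_k$ by $O(\varepsilon_k^3)$ and $O(\varepsilon_k^2)$. Correct them by adding an affine function times a cutoff that equals $1$ near $x_k$ and is supported in the ball of radius $\|w_k\|/4$ about $x_k$.

For $k\ge k_0$ these balls are disjoint. The corrections have second derivatives $O(\varepsilon_k)$ and third derivatives $O(1)$. Their sum is therefore $C^2$ with Lipschitz Hessian.

The second derivative of the corrected function at $x_k$ along $a_{k-1}$ is

$$2\cdot4^{-l}\left(C-\frac{(b_i^T\pi_{i-1})(w_i^T\pi_{i-1})}{\|w_i\|^2}\right),$$

which is positive for large $C$.

Use these corrected functions near the six distinct limit points $(u_i,0)$, and use the affine function with data $f',g'$ near $x'$. Join them to $\|x\|^2$ by smooth cutoffs. For large $k_0$, the resulting function has all the required properties. □

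For CG, agreement over two steps already prevents failure. Suppose that an HS run has $g_{k+1}^Ts_k=0$ for all $k$, and that the values and gradients at every three consecutive iterates agree with a quadratic. Then $s_{k-1}^Ty_k=s_k^Ty_{k-1}=0$, which gives $g_{k+1}^Tg_k=0$. The run is therefore a Fletcher–Reeves run. Under Assumption 1, such a run has $\liminf_k\|g_k\|=0$ when its steps satisfy (4) with $\delta<\sigma<1/2$ [1], as they do here.

## 5 Conclusion

In dimension $n\ge6$, BFGS can fail on a smooth function with bounded level sets while every $n-1$ consecutive steps have the values and gradients of a strictly convex quadratic. Under the line searches considered here, a globally convergent modification must therefore intervene on some runs whose last $n-1$ steps are exactly quadratic. The correction of Li and Fukushima does so, and the function-value corrections (5) do not. For exact line searches, the smallest window that allows a convergence guarantee is $n$. For the CG methods (6) with strong Wolfe steps, function values do not replace truncation.

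The examples assume exact arithmetic and particular starting points, and the curvature along their steps tends to zero. We make no claim about how often failure occurs. Whether Theorem 1 holds for $n=3,4,5$ remains open.
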